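# A Sharp Convergence Threshold for a Predictor–Corrector Method for Regularized Nonconvex Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the predictor–corrector method of Ansari and Balooee, with step size below $1/(2\alpha)$, for a partially $(\alpha,\mu)$-relaxed monotone operator $T$ on a uniformly $r$-prox-regular set. Their finite-dimensional convergence theorem assumes $\|Tu\|+M\le 2\mu r$, where $u$ is a solution and $M$ is the supremum of $\|T\|$ along the iterates. We show that the theorem does not extend to infinite dimensions: even for a Lipschitz operator with a unique solution, the iterates can converge weakly to an infeasible point. If the inequality is imposed at only one solution, convergence can already fail in $\mathbb R^4$. Such examples exist for every $M\in\,]\mu r,2\mu r]$. This range is exact: if the inequality holds with $M\le\mu r$ and $T$ is continuous, the method converges strongly in every Hilbert space. If it holds for every starting point, the convergence is linear. Finally, in $\mathbb R^N$, $N\ge3$, the largest possible number of solutions with $\|Tu\|\le\mu r$ lies between $2^{N-2}+1$ and $2^N$.

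**Keywords** Regularized nonconvex variational inequalities · Prox-regularity · Partially relaxed monotonicity · Predictor–corrector method · Strong convergence · Acute sets

## 1 Introduction

Variational inequalities model equilibria in optimization, games and mechanics, and the classical algorithms for them rely on a convex feasible set [1]. Uniformly prox-regular sets [2, 3] are a natural substitute for convex ones, since nearby points still have unique projections. Iterative schemes on such sets were studied, for example, in [4].

Ansari and Balooee [5], correcting work of Noor [6], introduced regularized nonconvex variational inequalities and a predictor–corrector method for them. They proved convergence in finite dimensions under a three-point condition, partially $(\alpha,\mu)$-relaxed monotonicity. Its modulus is tied to the problem by $\|Tu\|+M\le2\mu r$, where $u$ is a solution, $M$ is the supremum of $\|T\|$ along the iterates, and $r$ is the prox-regularity radius. A related condition was later used for equilibrium problems [7]. We know of no result deciding whether the restriction on the dimension is needed. The usual weak convergence argument is unavailable, because prox-regular sets need not be weakly closed.

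The purpose of this paper is to settle that question for the step sizes allowed in [5]. For each $M\in\,]\mu r,2\mu r]$, we construct an infinite-dimensional problem with a unique solution which satisfies all the other hypotheses, but whose iterates converge weakly to an infeasible point. The same construction in $\mathbb R^4$ shows that it is not enough to impose the inequality at a single solution. For $M\le\mu r$, in contrast, we prove strong convergence for continuous operators in every Hilbert space. The reason is geometric: the three-point condition forbids obtuse angles between approximate solutions, up to small errors, and a sequence with square-summable steps and this property is Cauchy. We also obtain a linear rate when the inequality holds for every starting point, and we bound the number of solutions with $\|Tu\|\le\mu r$.

The closest earlier examples that we know are those of Genel and Lindenstrauss [8] and Hundal [9]. They concern convex problems, and their weak limits are solutions. We borrow from [9] the idea of a cone generated by a slowly traversed curve. Spirals are a familiar source of nonconvergent descent trajectories [10]. Our count of solutions uses theorems of Danzer and Grünbaum [11] and of Gerencsér and Harangi [12].

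## 2 Preliminaries and Basic Facts

Let $\mathcal H$ be a real Hilbert space with unit sphere $\mathbb S$, let $K\subseteq\mathcal H$ be a closed set with at least two points, and let $0<r<\infty$. The distance to a set $Z$ is written $d_Z$.

**Definition 2.1** [2, 3] A vector $\xi$ is a *proximal normal* to $K$ at $x\in K$ iff there is $c>0$ with $\langle\xi,y-x\rangle\le c\|y-x\|^2$ for all $y\in K$. The set $K$ is *uniformly $r$-prox-regular* iff this inequality always holds with $c=\|\xi\|/(2r)$.

**Proposition 2.1** [2, 3] *Let $K$ be uniformly $r$-prox-regular. Every $z$ with $d_K(z)<r$ has a unique nearest point $P_Kz\in K$, and $z-P_Kz$ is a proximal normal there. For $0<r'<r$, the map $P_K$ is Lipschitz with constant $r/(r-r')$ on $\{d_K<r'\}$.*

The next two lemmas are standard. We prove them in the form needed.

**Lemma 2.1** *Let $K$ be uniformly $1$-prox-regular, $a,b\in K$, $t\in[0,1]$ and $t\|a-b\|<1$. Put $z=a+t(b-a)$ and $d=d_K(z)$. Then*
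$$d\le t\|a-b\|,\qquad 2d\le d^2+t(1-t)\|a-b\|^2\le t\|a-b\|^2 .$$

*Proof* The first inequality is clear, and it implies the last. With $w=P_Kz$,
$$d^2=(1-t)\langle z-w,a-w\rangle+t\langle z-w,b-w\rangle\le\frac d2\big((1-t)\|a-w\|^2+t\|b-w\|^2\big).$$
The last bracket equals $d^2+t(1-t)\|a-b\|^2$. □

**Lemma 2.2** *Let $K$ be the intersection of $\mathbb S$ with a closed convex cone. Then $K$ is uniformly $1$-prox-regular, and each proximal normal $\xi$ at $x\in K$ satisfies $\langle\xi,y-\langle x,y\rangle x\rangle\le0$ for all $y\in K$.*

*Proof* For small $t\ge0$, the curve $(x+ty)/\|x+ty\|$ lies in $K$, and its initial velocity is $y-\langle x,y\rangle x$. This proves the second assertion. It follows that $\langle\xi,y-x\rangle\le(\langle x,y\rangle-1)\langle\xi,x\rangle\le\frac12\|\xi\|\|y-x\|^2$. □

**Definition 2.2** [5, Definition 4.1] Let $\alpha,\mu>0$. An operator $T:K\to\mathcal H$ is *partially $(\alpha,\mu)$-relaxed monotone* iff
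$$\langle Ta-Tv,w-v\rangle\ge\mu\|w-v\|^2-\alpha\|a-w\|^2,\qquad\forall (a,v,w)\in K^3. \tag{1}$$

The choice $w=a$ shows that $T$ is $\mu$-strongly monotone. The choice $a=v$ shows that $\alpha\ge\mu$.

We shall use Kirszbraun's theorem: a Lipschitz map from a subset of $\mathcal H$ to $\mathcal H$ extends to $\mathcal H$ with the same constant [13]. A set is called *acute* iff any three distinct points of it form an acute triangle.

**Proposition 2.2** [11, 12] *An acute subset of $\mathbb R^N$ has at most $2^N$ points, and there is one with $2^{N-1}+1$ points.*

## 3 Formulations and Basic Comments

Let $K$ be uniformly $r$-prox-regular. We consider the problem of finding $u\in K$ such that
$$\langle Tu,v-u\rangle+\frac{\|Tu\|}{2r}\|v-u\|^2\ge0,\qquad\forall v\in K. \tag{2}$$
The problem in [5] contains a further operator $g:K\to K$. If $g$ is a homeomorphism, passing to $T\circ g^{-1}$ reduces the problem, the algorithm and the hypotheses to the case where $g$ is the identity. We treat that case.

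**Algorithm 3.1** [5, Algorithm 4.1] Given $\rho>0$ and $x_0\in K$, choose $x_{k+1}\in K$ so that
$$\langle\rho Tx_k+x_{k+1}-x_k,v-x_{k+1}\rangle+\frac{\rho\|Tx_k\|}{2r}\|v-x_{k+1}\|^2\ge0,\qquad\forall v\in K. \tag{3}$$
The predictors of [5] are $x_{3n+1}$ and $x_{3n+2}$, and the corrected iterates are $x_{3n}$.

Put $h_k=\|x_{k+1}-x_k\|$ and $M=\sup_k\|Tx_k\|$. The hypothesis of [5, Lemma 4.3] is (1) together with
$$\|Tu\|+M\le2\mu r. \tag{4}$$

**Theorem 3.1** [5, Theorem 4.1] *Let $\dim\mathcal H<\infty$, let $T$ be continuous and satisfy* (1)*, and let $0<\rho<1/(2\alpha)$. If* (2) *is solvable and* (4) *holds for every solution $u$, then the iterates converge to a solution.*

Condition (4) depends on both $u$ and $x_0$, and the statement in [5] leaves their quantifiers implicit. The proof there uses (4) at an arbitrary solution and again at a cluster point, so we have required it at every solution. We shall also consider requiring it at one solution, and requiring it for every starting point. For a fixed solution $u$, the latter means
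$$\|Tu\|+\sup_{x\in K}\|Tx\|\le2\mu r. \tag{5}$$

*Remark 3.1* Replace $K$, $T$, $\alpha$, $\rho$ by $K/r$, $x\mapsto T(rx)/(\mu r)$, $\alpha/\mu$, $\rho\mu$. This reduces (1)–(5) to the case $r=\mu=1$. **All lemmas and proofs below use this normalization.** In particular, $\alpha\ge1$.

If $u$ is a solution, then (1) and (2) give
$$\langle Ta,w-u\rangle\ge\big(1-\tfrac12\|Tu\|\big)\|w-u\|^2-\alpha\|a-w\|^2,\qquad\forall a,w\in K. \tag{6}$$
The next estimate is [5, Lemma 4.3], with one more term retained.

**Lemma 3.1** *If $\rho\|Tx_k\|<1$, the only solution of* (3) *is $P_K(x_k-\rho Tx_k)$. Suppose that* (1) *holds, $\rho<1/(2\alpha)$, and a solution $u$ satisfies* (4)*. Then $\rho M<1$ and*
$$\big(1+\rho(2-\|Tu\|-M)\big)\|x_{k+1}-u\|^2+(1-2\alpha\rho)h_k^2\le\|x_k-u\|^2. \tag{7}$$

*Proof* The projection solves (3), since $d_K(x_k-\rho Tx_k)\le\rho\|Tx_k\|$. If $y$ and $y'$ both solve (3), testing each with the other gives $(1-\rho\|Tx_k\|)\|y-y'\|^2\le0$.

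Next, $\rho M\le2\rho<1$. To obtain (7), put $v=u$ in (3), put $(a,w)=(x_k,x_{k+1})$ in (6), and use
$$2\langle x_{k+1}-x_k,u-x_{k+1}\rangle=\|x_k-u\|^2-\|x_{k+1}-u\|^2-h_k^2. \qquad □$$

Thus strict inequality in (4) gives linear convergence at once. The question is what happens at equality, which is the modulus prescribed in [5].

## 4 Main Results

### 4.1 Counterexamples

For $F:K\to\mathcal H$, write $Q_F(a,v,w)=\langle Fa-Fv,w-v\rangle-\|w-v\|^2$. Condition (1) then reads $Q_T(a,v,w)\ge-\alpha\|a-w\|^2$.

**Lemma 4.1** *Let $\sigma>0$. If a pair $a,v$ satisfies $\|Fa-Fv\|\le L\|a-v\|$ and*
$$\langle Fa-Fv,a-v\rangle\ge(1+\sigma)\|a-v\|^2, \tag{8}$$
*then $Q_F(a,v,w)\ge-\big(1+\frac{(L+2)^2}{4\sigma}\big)\|a-w\|^2$ for all $w$.*

*Proof* Writing $w-v=(w-a)+(a-v)$, we get
$$Q_F(a,v,w)\ge\sigma\|a-v\|^2-(L+2)\|a-v\|\|a-w\|-\|a-w\|^2.$$
Minimize over $\|a-v\|$. □

On a sphere, (1) can be extended from a subset by adding a radial field.

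**Lemma 4.2** *Let $\emptyset\ne Z\subseteq K\subseteq\mathbb S$, and let $F:K\to\mathcal H$ be $L$-Lipschitz and bounded by $L$. Suppose that, for some $\sigma,\eta,\alpha_0>0$:*

(i) (8) *holds whenever $\|a-v\|\le\eta$ and $d_Z(a)+d_Z(v)\le\eta$;*

(ii) *$Q_F(a,v,w)\ge-\alpha_0\|a-w\|^2$ for all $a,v\in Z$ and $w\in K$.*

*Then there are $R,\alpha>0$, depending only on $L,\sigma,\eta,\alpha_0$, such that $Tx=Fx+R\,d_Z(x)x$ is Lipschitz and partially $(\alpha,1)$-relaxed monotone.*

*Proof* The operator $T$ is $(L+3R)$-Lipschitz. Fix $a,v,w\in K$ and put $s=d_Z(a)+d_Z(v)\le4$. Since the three points have norm one,
$$Q_T(a,v,w)-Q_F(a,v,w)=\frac R2\Big(d_Z(a)\big(\|a-v\|^2-\|a-w\|^2\big)+d_Z(v)\|w-v\|^2\Big). \tag{9}$$
For $w=a$, the right side is $\frac12Rs\|a-v\|^2$. Choose $R\ge2(L+1+\sigma)/\eta$. Then $T$ satisfies (8) whenever $s>\eta$ or $\|a-v\|\le\eta$, and Lemma 4.1 covers these pairs.

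Now let $\|a-v\|>\eta$. The function $Q_F(a,v,w)+\alpha_0\|a-w\|^2$ is Lipschitz in each of $a$ and $v$, with a constant $L'$ depending only on $L$ and $\alpha_0$. By (ii), it is at least $-L's$. Since $\|w-v\|^2\ge\frac12\|a-v\|^2-\|a-w\|^2$, the right side of (9) is at least $\frac14Rs\eta^2-2R\|a-w\|^2$. If also $R\ge4L'/\eta^2$, we obtain $Q_T(a,v,w)\ge-(\alpha_0+2R)\|a-w\|^2$. □

**Theorem 4.1** *Let $r,\mu>0$, $\theta\in[0,1[$ and $\dim\mathcal H\ge4$. There are a bounded, closed, uniformly $r$-prox-regular set $K$, points $u,x_0\in K$ and $\alpha>0$ with the following property. For every $\rho\in\,]0,1/(2\alpha)[$, there is a Lipschitz, partially $(\alpha,\mu)$-relaxed monotone operator $T$ such that $u$ solves* (2)*,*
$$\|Tu\|=\theta\mu r,\qquad M=(2-\theta)\mu r,$$
*and the sequence generated by Algorithm* 3.1 *behaves as follows.*

(a) *If $\dim\mathcal H=\infty$, then $u$ is the only solution, and $\{x_k\}$ converges weakly to a point at distance $r/2$ from $K$.*

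(b) *If $\dim\mathcal H<\infty$, then the cluster points of $\{x_{3n}\}$ form a circle.*

*Proof* Put $\lambda=2-\theta\in\,]1,2]$ and $\omega(t)=e^{-2t}$ for $t\ge0$. We choose a small parameter $\nu$ first, and then a small parameter $\delta$. Constants denoted by $C$ are independent of $s,t,\nu,\delta$ and $\rho\in\,]0,\frac14]$.

*Step 1: The curve.* Fix $u\in\mathbb S$. In case (a), embed $L^2(\mathbb R)$ in $u^\perp$, and let $\gamma(t)$ be the function $y\mapsto(2/\pi)^{1/4}e^{-(y-t)^2}$. Then $\langle\gamma(s),\gamma(t)\rangle=e^{-(s-t)^2/2}$. In case (b), embed $\mathbb R^3$ in $u^\perp$, and let $\gamma(t)$ be the unit vector in the direction $(\cos t,\sin t,1+e^{-t})$. In both cases, $\gamma'$ and $\gamma''$ are bounded and $\langle\gamma(s),\gamma(t)\rangle\ge0$.

For $\nu\in\,]0,\frac14]$, put
$$f(t)=\tfrac12-\nu\omega(t),\qquad X(t)=f(t)u+\sqrt{1-f(t)^2}\,\gamma(t),\qquad\Gamma=\{X(t):t\ge0\}.$$
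Then $\|X'\|,\|X''\|\le C$ and $d_\Gamma(u)\ge1$. Moreover, for some $c>0$ independent of $\nu$,
$$\|X(s)-X(t)\|^2\ge\tfrac34\|\gamma(s)-\gamma(t)\|^2\ge\begin{cases}c(s-t)^2,&|s-t|\le1,\\ c(\omega(s)+\omega(t)),&|s-t|\ge1.\end{cases} \tag{10}$$
In case (a), this follows from the formula for the inner product. In case (b), normalization is bi-Lipschitz on the cylinder $\{(\cos\phi,\sin\phi,z):1\le z\le2\}$, and the squared distance before normalization is $4\sin^2\frac{s-t}2+(e^{-s}-e^{-t})^2$. By (10), $X$ is injective and $\|X'\|^2\ge c$.

*Step 2: The set.* Let $K$ be the intersection of $\mathbb S$ with the closed convex cone generated by $u$ and $\Gamma$. Lemma 2.2 applies to it. We claim that, for small $\nu$, all $a=X(t)$ and $w\in K$ satisfy
$$\langle u,a-w\rangle\le\tfrac14\|a-w\|^2+C\omega(t)\|a-w\|,\qquad\langle a,w-u\rangle\ge-\tfrac14\|w-u\|^2. \tag{11}$$

Let $\xi=f(t)a-u+f'(t)X'(t)/\|X'(t)\|^2$. Then $\langle\xi,a\rangle=0$ and
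$$\langle\xi,X(s)\rangle=\psi(s)-\tfrac12f(t)\|X(s)-a\|^2,\qquad\psi(s)=f(t)-f(s)+f'(t)\frac{\langle X'(t),X(s)\rangle}{\|X'(t)\|^2}.$$
We have $\psi(t)=\psi'(t)=0$, $|\psi''|\le C\nu$ and $|\psi(s)|\le C\nu(\omega(s)+\omega(t))$. So (10) gives $|\psi(s)|\le C\nu\|X(s)-a\|^2$. Also, $f\ge\frac14$ and $\langle\xi,u\rangle\le-\frac34+C\nu^2$.

We may therefore fix $\nu$ so small that, for every $t$, the functional $\langle\xi,\cdot\rangle$ is nonpositive at $u$ and on $\Gamma$, hence on $K$. The inequality $\langle\xi,w-a\rangle\le0$ yields the first part of (11). The functional $\langle a-f(t)u,\cdot\rangle$ is nonnegative at $u$ and on $\Gamma$, hence on $K$. Thus $\langle a,w-u\rangle\ge f(t)(\langle u,w\rangle-1)$, which yields the second part.

*Step 3: The operator on the curve.* For $\delta\in\,]0,1]$, put
$$t^+=t+\rho\delta\omega(t),\qquad p(t)=\frac{X(t^+)-X(t)}\rho=\delta\omega(t)\int_0^1X'\big(t+s\rho\delta\omega(t)\big)\,ds .$$
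Omitting the argument $t$, we have
$$\|p\|\le C\delta\omega,\qquad\|p'\|\le C\delta,\qquad\langle p,u\rangle\ge\nu\delta\omega^2,\qquad\langle p,X\rangle=-\tfrac\rho2\|p\|^2 .$$
Take $\delta$ so small that $\|p\|\le1$, and define
$$m=\lambda-\|p\|^2,\qquad F(X(t))=mX(t)-(1-\rho m)p .$$
Then $\frac12\le1-\rho m\le1$, and
$$X(t)-\rho F(X(t))=(1-\rho m)X(t^+),\qquad\|F(X(t))\|^2=m^2+(1-\rho m)\|p\|^2\le\lambda^2. \tag{12}$$

For $a=X(t)$, let $q(a)=Fa-\lambda a=-\|p\|^2a-(1-\rho m)p$. Then $\|q(a)\|\le C\delta\omega(t)$ and $\|(q\circ X)'\|\le C\delta$. By (10), $q$ is $C\delta$-Lipschitz on $\Gamma$. Extend it to $\mathcal H$ by Kirszbraun's theorem.

Put $\zeta(x)=u-\langle u,x\rangle x$. Since $|\langle q(a),a\rangle|\le C\delta^2\omega^2$ and $\langle q(a),u\rangle\le-\frac12\nu\delta\omega^2$, small $\delta$ gives
$$\langle q(a),a-u\rangle\ge\tfrac14\nu\delta\omega(t)^2,\qquad\langle q(a),\zeta(a)\rangle<0 . \tag{13}$$
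The function $\langle q,\zeta\rangle$ is $C_0\delta$-Lipschitz on $K$, for a constant $C_0>0$ of the same kind as $C$. Hence $\langle q(x),\zeta(x)\rangle\le C_0\delta\,d_\Gamma(x)$ on $K$.

*Step 4: The operator on $K$.* Let $\chi:K\to[0,1]$ be a Lipschitz function equal to $1$ where $d_\Gamma\le\frac18$ and to $0$ where $d_\Gamma\ge\frac14$. Extend $F$ from $\Gamma$ to $K$ by
$$F=\chi F_1+(1-\chi)F_0,\qquad F_1x=\lambda x+q(x)-4C_0\delta\,d_\Gamma(x)u,\qquad F_0x=\theta u+2(x-u).$$
Put $\sigma=(\lambda-1)/2$. Fix $\delta$ small enough for Step 3 and such that $F_1$ satisfies (8) for all pairs. The map $F_0$ also satisfies (8).

We check the hypotheses of Lemma 4.2 with $Z=\Gamma\cup\{u\}$ and $\eta=\frac18$. The two points in (i) are either both within $\frac18$ of $\Gamma$ or both within $\frac18$ of $u$, so (i) holds. Lemma 4.1 gives (ii) when $a,v\in\Gamma$ and when $a=v=u$.

For the mixed pairs, let $a=X(t)$. Using $\theta+\lambda=2$, we compute
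$$Q_F(a,u,w)=-\lambda\langle u,a-w\rangle-\tfrac\lambda2\|a-w\|^2+\langle q(a),a-u\rangle+\langle q(a),w-a\rangle,$$
$$Q_F(u,a,w)=\theta\langle a,w-u\rangle-\tfrac\theta2\|u-w\|^2+\langle q(a),a-u\rangle-\langle q(a),w-u\rangle .$$
Let $y$ denote $\|a-w\|$ in the first line and $\|u-w\|$ in the second. By (11) and (13), each line is at least
$$\tfrac14\nu\delta\omega(t)^2-C\omega(t)y-2y^2\ \ge\ -\Big(\frac{C^2}{\nu\delta}+2\Big)y^2 .$$
This proves (ii).

All the constants are independent of $\rho\in\,]0,\frac14]$. Lemma 4.2 therefore provides $T$ and a number $\alpha$ independent of $\rho$. Enlarge $\alpha$ so that $\alpha\ge2$. Then every $\rho<1/(2\alpha)$ is covered.

*Step 5: Solutions and iterates.* Since $Tu=\theta u$, the point $u$ solves (2). By Lemma 2.2, every solution $x$ satisfies $\langle Fx,\zeta(x)\rangle=\langle Tx,\zeta(x)\rangle\ge0$.

For $x\in K\setminus\{u\}$, we have $\langle F_0x,\zeta(x)\rangle=-\lambda\|\zeta(x)\|^2<0$. If $d_\Gamma(x)\le\frac14$, then $\langle u,\zeta(x)\rangle=1-\langle u,x\rangle^2\ge\frac7{16}$, so
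$$\langle F_1x,\zeta(x)\rangle\le-\tfrac34C_0\delta\,d_\Gamma(x).$$
On $\Gamma$, the left side is negative by (13). Hence every solution other than $u$ lies in $\overline\Gamma\setminus\Gamma$.

Let $x_0=X(0)$. By (12) and Lemma 3.1, $x_k=X(t_k)$, where $t_0=0$ and $t_{k+1}=t_k^+$. We have $t_k\to\infty$ and $t_{k+1}-t_k\to0$. Since $p(t_k)\to0$, (12) gives $M=\lambda$.

In case (a), $X(t)$ converges weakly to $u/2$ as $t\to\infty$, and $d_K(u/2)=\frac12$. In particular, $\Gamma$ is closed, so $u$ is the only solution. In case (b), the numbers $t_{3n}$ accumulate at every angle modulo $2\pi$. The cluster points of $\{x_{3n}\}$ are therefore the points $\frac12u+\sqrt{3/8}\,(\cos\phi,\sin\phi,1)$, $\phi\in\mathbb R$. □

*Remark 4.1* In case (a), every hypothesis of Theorem 3.1 holds except the one on the dimension. In case (b), the points of the circle are solutions at which (4) fails.

### 4.2 Convergence in Hilbert Spaces

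In the next three lemmas, $K$ is uniformly $1$-prox-regular and $T$ satisfies (1).

**Definition 4.1** Let $\varepsilon\ge0$. A point $x\in K$ is *$\varepsilon$-stationary* iff $\|Tx\|\le1$ and
$$\langle Tx,y-x\rangle+\tfrac12\|y-x\|^2\ge-\varepsilon\|y-x\|-\varepsilon^2,\qquad\forall y\in K.$$

We first show that such points determine almost no obtuse angles.

**Lemma 4.3** *Let $a,b,v$ be $\varepsilon$-stationary, with mutual distances at most $D$, where $D>0$.*

(a) *If $\varepsilon\le D$, $t\in\,]0,1]$, $tD<1$ and $w=P_K(a+t(b-a))$, then*
$$\langle Ta,b-a\rangle\le-\tfrac12\|a-b\|^2+2\varepsilon D,\qquad\langle w-a,a-v\rangle\le4\alpha t^2D^2+7\varepsilon D .$$

(b) *If $\varepsilon>0$ and $D<1$, then*
$$\|b-v\|^2\le\|b-a\|^2+\|a-v\|^2+D^3+(8\alpha+14)\varepsilon^{1/2}D^{3/2}.$$

*Proof* (a) Strong monotonicity gives $\langle Ta,b-a\rangle\le\langle Tb,b-a\rangle-\|a-b\|^2$. The stationarity of $b$ now yields the first inequality.

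Put $z=a+t(b-a)$. By Lemma 2.1,
$$\|w-z\|\le\tfrac t2\|a-b\|^2,\qquad\|w-a\|\le2tD,\qquad\|w-v\|\le2D.$$
Since $\|Ta\|\le1$, we get $\langle Ta,w-a\rangle\le t\langle Ta,b-a\rangle+\|w-z\|\le2\varepsilon D$. Then (1) and the stationarity of $a$ and $v$ give
$$\begin{aligned}\|w-v\|^2-\alpha\|w-a\|^2&\le\langle Ta,w-a\rangle+\langle Ta,a-v\rangle-\langle Tv,w-v\rangle\\&\le\tfrac12\|a-v\|^2+\tfrac12\|w-v\|^2+7\varepsilon D .\end{aligned}$$
The second inequality follows, since $2\langle w-a,a-v\rangle\le\|w-v\|^2-\|a-v\|^2$.

(b) The claim is trivial if $\varepsilon>D$. Otherwise, (a) and the bound on $\|w-z\|$ give
$$\langle b-a,a-v\rangle\le\tfrac12D^3+4\alpha tD^2+7\varepsilon D/t .$$
Take $t=\sqrt{\varepsilon/D}$. □

The next lemma replaces compactness. It shows that the errors in Lemma 4.3(b) can be summed along a chain of any length.

**Lemma 4.4** *There are $D_0\in\,]0,1[$ and $\Lambda_0\ge1$, depending only on $\alpha$, with the following property. Let $y_0,\dots,y_N$ have mutual distances at most $D_0$. Suppose that, for $0\le k<N$, both $y_k$ and $y_{k+1}$ are $\varepsilon_k$-stationary, where $\varepsilon_k>0$ and $\|y_{k+1}-y_k\|\le\varepsilon_k$. Then*
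$$\|y_j-y_i\|^2\le\Lambda_0\sum_{k=i}^{j-1}\varepsilon_k^2,\qquad 0\le i<j\le N .$$

*Proof* Here $C$ denotes constants depending only on $\alpha$. For a block $I=\{i,\dots,j-1\}$, put $W_I=\sum_{k\in I}\varepsilon_k^2$ and $\ell_I=\|y_j-y_i\|$, and let $\ell_\emptyset=0$.

Let $\Lambda$ be the maximum of $\ell_I^2/W_I$ over nonempty blocks, attained at $I_0$, and write $W=W_{I_0}$. We may assume $\Lambda\ge1$. Note that $\Lambda W\le D_0^2$. For $I\subseteq I_0$, the points $y_i,\dots,y_j$ have mutual distances at most $D_I=(\Lambda W_I)^{1/2}<1$.

We split a nonempty block $I$ as follows. Divide $[0,W_I]$ into consecutive segments of lengths $\varepsilon_k^2$, $k\in I$. Among the segments meeting the middle third, choose a shortest one, and call its index $n(I)$. These segments have total length at least $W_I/3$, so
$$\varepsilon_{n(I)}^{1/2}W_I\le3\sum_{k\in I}\varepsilon_k^{5/2}. \tag{14}$$
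Deleting $n(I)$ leaves a left block $I'$ and a right block $I''$, possibly empty, with $W_{I'},W_{I''}\le\frac23W_I$. Starting from $I_0$, repeated splitting produces a finite tree of nonempty blocks. All sums over blocks below range over this tree.

For $I=\{i,\dots,j-1\}$, put $B_I=\varepsilon_{i-1}^{1/2}+\varepsilon_j^{1/2}$, where a term whose index lies outside $I_0$ is replaced by $W^{1/4}$. Then $y_i$ and $y_j$ are $B_I^2$-stationary. Write $n=n(I)$ and apply Lemma 4.3(b) with $(a,b,v)=(y_n,y_i,y_j)$. Since $\|y_n-y_j\|^2-\ell_{I''}^2\le2\varepsilon_nD_I\le2\varepsilon_n^{1/2}D_I^{3/2}$, we obtain
$$\ell_I^2\le\ell_{I'}^2+\ell_{I''}^2+D_I^3+C\big(B_I+\varepsilon_{n(I)}^{1/2}\big)D_I^{3/2}.$$
Summing over the tree gives
$$\Lambda W\le\Lambda^{3/2}\sum_IW_I^{3/2}+C\Lambda^{3/4}\sum_I\big(B_I+\varepsilon_{n(I)}^{1/2}\big)W_I^{3/4}. \tag{15}$$

The blocks containing a given $k$ are nested. Their weights decrease geometrically and lie between $\varepsilon_k^2$ and $W$. Hence
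$$\sum_IW_I^{3/2}=\sum_{k\in I_0}\varepsilon_k^2\sum_{I\ni k}W_I^{1/2}\le CW^{3/2},$$
and, by (14),
$$\sum_I\varepsilon_{n(I)}^{1/2}W_I^{3/4}\le3\sum_{k\in I_0}\varepsilon_k^2\sum_{I\ni k}\Big(\frac{\varepsilon_k^2}{W_I}\Big)^{1/4}\le CW .$$
Each of the two indices adjacent to a block either lies outside $I_0$ or equals $n(J)$ for an ancestor $J$. The blocks adjacent to a given index on a given side are nested. Another geometric sum therefore gives
$$\sum_IB_IW_I^{3/4}\le CW+C\sum_J\varepsilon_{n(J)}^{1/2}W_J^{3/4}\le CW .$$

Inserting these bounds in (15) and using $\Lambda W\le D_0^2$, we find $\Lambda\le C_1D_0\Lambda+C_1\Lambda^{3/4}$, where $C_1\ge1$ depends only on $\alpha$. Take $D_0=1/(2C_1)$ and $\Lambda_0=(2C_1)^4$. □

To apply this without a Lipschitz assumption, we need one more estimate.

**Lemma 4.5** *If $T$ is continuous, $a,b\in K$ and $\|a-b\|\le\frac12$, then $\langle Ta-Tb,a-b\rangle\le16\alpha\|a-b\|^2$.*

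*Proof* Put $\Delta(x,y)=\langle Tx-Ty,x-y\rangle$. Applying (1) to $(x,z,y)$ and $(y,z,x)$ gives
$$\Delta(x,y)\le\Delta(x,z)+\Delta(z,y)+2\alpha\|x-y\|^2,\qquad\forall x,y,z\in K .$$
By Proposition 2.1, the curve $c(t)=P_K(a+t(b-a))$, $t\in[0,1]$, is Lipschitz with constant $L=2\|a-b\|$. After $n$ rounds of bisection,
$$\Delta(a,b)\le4\alpha L^2+\sum_{j=1}^{2^n}\Delta\big(c((j-1)2^{-n}),c(j2^{-n})\big).$$
The last sum tends to zero, because $T\circ c$ is uniformly continuous and $c$ has finite length. □

**Theorem 4.2** *Let $K$ be a closed, uniformly $r$-prox-regular subset of any real Hilbert space. Let $T$ be continuous and partially $(\alpha,\mu)$-relaxed monotone, and let $0<\rho<1/(2\alpha)$. If* (4) *holds for some solution $u$ and $M\le\mu r$, then $\{x_k\}$ converges strongly to a solution of* (2)*.*

*Proof* By (7), $\sum h_k^2<\infty$. Since $M\le1$, (3) implies
$$\langle Tx_k,v-x_{k+1}\rangle\ge-\frac{h_k}\rho\|v-x_{k+1}\|-\frac12\|v-x_{k+1}\|^2,\qquad\forall v\in K. \tag{16}$$
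For large $k$, Lemma 4.5 and (1), applied to $(x_k,x_{k-1},x_{k+1})$, give
$$\langle Tx_k-Tx_{k-1},x_{k+1}-x_k\rangle\ge-\alpha h_k^2-16\alpha h_{k-1}^2 .$$
Add (16) with index $k-1$ and $v=x_{k+1}$. This yields
$$\langle Tx_k,x_{k+1}-x_k\rangle\ge-C(h_{k-1}+h_k)^2,$$
where $C$ depends only on $\alpha$ and $\rho$. Now add (16) with index $k$, and use $\|v-x_{k+1}\|\le\|v-x_k\|+h_k$. We find a constant $C_2\ge1$ such that $x_k$ is $C_2(h_{k-1}+h_k)$-stationary for all large $k$.

Put $\varepsilon_k=C_2(h_{k-1}+h_k+h_{k+1})+2^{-k}$. Choose $m$ so large that the preceding statement holds for $k\ge m$ and $\Lambda_0\sum_{k\ge m}\varepsilon_k^2\le D_0^2/4$.

If $\{x_m,\dots,x_N\}$ has diameter at most $D_0/2$, then adding $x_{N+1}$ gives a set of diameter at most $D_0$. By Lemma 4.4, this set again has diameter at most $D_0/2$. By induction, Lemma 4.4 applies to every such set, and
$$\|x_j-x_i\|^2\le\Lambda_0\sum_{k\ge i}\varepsilon_k^2,\qquad m\le i<j .$$
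Thus $\{x_k\}$ is Cauchy. Passing to the limit in (3) shows that its limit solves (2). □

Theorems 4.1 and 4.2 together give the exact threshold.

**Corollary 4.1** *Fix $\theta\in[0,2]$ and a Hilbert space of dimension at least four. Consider all problems* (2) *with a continuous operator satisfying* (1)*, and all sequences* (3) *with $0<\rho<1/(2\alpha)$, such that $M\le(2-\theta)\mu r$ and some solution $u$ has $\|Tu\|\le\theta\mu r$. All these sequences converge strongly iff $\theta\ge1$.*

We next treat the global condition (5). No continuity is needed here.

**Theorem 4.3** *Let $K$ be a closed, uniformly $r$-prox-regular subset of any real Hilbert space. Suppose that $T$ satisfies* (1)*, a solution $u$ satisfies* (5)*, and $0<\rho<1/(2\alpha)$. For every $x_0\in K$, either $x_0$ is a solution and the sequence is constant, or $\kappa:=1-\|x_1-u\|^2/(4r^2)>0$ and*
$$\|x_{k+1}-u\|^2\le\frac{\|x_k-u\|^2}{1+(1-2\alpha\rho)c^2}\quad(k\ge0),\qquad c=\frac{\rho\mu^2\kappa^2}{256\alpha}.$$

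*Proof* Put $\lambda=2-\|Tu\|$. Then $1\le\lambda\le2$ and $\|T\|\le\lambda$ on $K$. Taking $w=a$ in (6) shows that $\|a-u\|\le2$ for all $a\in K$. If $x_1=x_0$, the first alternative holds by (3) and Lemma 3.1. Otherwise, (7) gives $\kappa>0$.

Fix $k$, and write $y=x_{k+1}$, $h=h_k$ and $D=\|y-u\|\le\|x_1-u\|$. Put
$$t=\frac\kappa{16\alpha},\qquad z=y+t(u-y),\qquad a=P_Kz,\qquad d=\|a-z\|.$$
By Lemma 2.1, $\|a-y\|\le2tD$ and $t^2D^2-d^2\ge\kappa t^2D^2$. The same lemma and (6) give
$$\langle Ta,a-y\rangle\le-t\langle Ta,y-u\rangle+\lambda d\le-\frac\lambda2(t^2D^2-d^2)+4\alpha t^3D^2\le-4\alpha t^3D^2 .$$
On the other hand, (1) for $(x_k,a,y)$ and (3) for $v=a$ give
$$\langle Ta,a-y\rangle\ge\langle Tx_k,a-y\rangle+\|a-y\|^2-\alpha h^2\ge-\frac{2tDh}\rho-\alpha h^2 .$$
If $h<\alpha\rho t^2D$, the last expression exceeds $-4\alpha t^3D^2$, a contradiction. Hence $h\ge\alpha\rho t^2D=cD$, and (7) finishes the proof. □

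*Example 4.1* Let $K$ be the unit sphere of $\mathbb R^3$, and let $T(y_1,y_2,y_3)=(1+\delta)(y_1,y_2,y_3)+\delta(-y_2,y_1,0)$ with $\delta>0$. By Lemma 4.1, (1) holds with $\mu=1$ and large $\alpha$. The poles are solutions, and $\|T\|\le1+2\delta$ on $K$. Each step rotates the equator through a fixed nonzero angle. So the hypotheses of Theorems 4.2 and 4.3 cannot be relaxed by multiplying $\mu r$ by any absolute constant greater than one.

### 4.3 The Number of Solutions

The limit in Theorem 4.2 belongs to the set $\Omega$ of solutions $u$ with $\|Tu\|\le\mu r$. This set need not be a singleton, but Lemma 4.3 restricts its shape.

**Theorem 4.4** *Let $K$ be closed and uniformly $r$-prox-regular, and let $T$ satisfy* (1)*. Then*
$$\langle b-a,v-a\rangle\ge\frac{\|b-a\|^2\|v-a\|^2}{4r^2},\qquad\forall a,b,v\in\Omega. \tag{17}$$
*In particular, $\Omega$ is acute and has at most $2^N$ points if $\mathcal H=\mathbb R^N$. For all $N\ge3$ and $r,\mu>0$, there are $K\subseteq\mathbb R^N$, $\alpha>0$ and a Lipschitz operator $T$ satisfying these hypotheses for which $\Omega$ has exactly $2^{N-2}+1$ points.*

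*Proof* The points of $\Omega$ are $0$-stationary. Together with Lemma 4.3(a), this gives $\langle Ta,b-a\rangle=-\frac12\|a-b\|^2$ for all $a,b\in\Omega$.

Fix $a,b,v\in\Omega$ and put $\ell=\frac12\|a-b\|^2$. For small $t>0$, write
$$w=P_K(a+t(b-a))=a+t(b-a+n_t).$$
By Lemma 2.1, $\|n_t\|\le\ell$. The stationarity of $a$, tested at $w$, gives $\langle Ta,n_t\rangle\ge\ell-O(t)$. Since $\|Ta\|\le1$, it follows that $n_t\to\ell\,Ta$ as $t\downarrow0$. Dividing the second inequality of Lemma 4.3(a) by $t$ and letting $t\downarrow0$, we get $\langle b-a+\ell\,Ta,a-v\rangle\le0$. This is (17), and the upper bound follows from Proposition 2.2.

For the example, take an acute set of $2^{N-2}+1$ points in $\mathbb R^{N-1}$. Let $Z\subseteq\mathbb S$ be its image under $y\mapsto(sy,\sqrt{1-s^2\|y\|^2})$. For small $s>0$, all triples in $Z$ satisfy (17). Indeed, if $b,v\ne a$, the left side is asymptotic to a positive multiple of $s^2$, while the right side is $O(s^4)$.

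Let $K$ be the intersection of $\mathbb S$ with the convex cone generated by $Z$. On $\mathbb S$, (17) is equivalent to $\langle v-\langle v,a\rangle a,b\rangle\ge0$. This inequality is linear in $b$, so it extends to all $b\in K$. Therefore
$$\langle w-a,v-a\rangle\ge0,\qquad\forall a,v\in Z,\ w\in K. \tag{18}$$

Let $5\eta$ be the least distance between points of $Z$. Choose a Lipschitz function $\chi\ge0$ equal to $1$ on $[0,\eta]$ and to $0$ on $[2\eta,\infty[$, and put
$$Fx=x+\sum_{z\in Z}\chi(\|x-z\|)(x-z).$$
Condition (i) of Lemma 4.2 holds with $\sigma=1$. For $a,v\in Z$, we have $Q_F(a,v,w)=\langle w-a,v-a\rangle-\|a-w\|^2$, so (18) gives (ii).

The resulting operator satisfies $Tz=z$ on $Z$, so $Z\subseteq\Omega$. For $x\in K\setminus Z$, we have $\|Tx\|\ge\langle Tx,x\rangle\ge1+R\,d_Z(x)>1$. Hence $\Omega=Z$. □

## 5 Summary and Conclusion

For continuous, partially $(\alpha,\mu)$-relaxed monotone operators and steps below $1/(2\alpha)$, the condition $\|Tu\|+M\le2\mu r$ of [5] splits at $M=\mu r$. Up to this value, it guarantees strong convergence in every Hilbert space. Above it, the method can fail in infinite dimensions even when the solution is unique, and in $\mathbb R^4$ when the condition is imposed at one solution. Imposing the condition for all starting points gives linear convergence. The solutions with $\|Tu\|\le\mu r$ form an acute set, whose largest possible size in $\mathbb R^N$, $N\ge3$, we have determined within a factor of four.

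Our counterexamples use a large ratio $\alpha/\mu$ and an operator that depends on the step size. We have not decided whether such examples exist for $\alpha/\mu$ close to one, or in dimensions two and three. Nor do we know whether Theorem 4.2 admits a dimension-free rate.

## References

1. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
2. Clarke, F.H., Stern, R.J., Wolenski, P.R.: Proximal smoothness and the lower-$C^2$ property. J. Convex Anal. **2**, 117–144 (1995)
3. Poliquin, R.A., Rockafellar, R.T., Thibault, L.: Local differentiability of distance functions. Trans. Am. Math. Soc. **352**, 5231–5249 (2000)
4. Bounkhel, M., Tadj, L., Hamdi, A.: Iterative schemes to solve nonconvex variational problems. J. Inequal. Pure Appl. Math. **4**, 1–14 (2003)
5. Ansari, Q.H., Balooee, J.: Predictor–corrector methods for general regularized nonconvex variational inequalities. J. Optim. Theory Appl. **159**, 473–488 (2013)
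6. Noor, M.A.: Some iterative methods for general nonconvex variational inequalities. Math. Comput. Model. **54**, 2955–2961 (2011)
7. Ansari, Q.H., Balooee, J.: Auxiliary principle technique for solving regularized nonconvex mixed equilibrium problems. Fixed Point Theory **20**, 431–450 (2019)
8. Genel, A., Lindenstrauss, J.: An example concerning fixed points. Israel J. Math. **22**, 81–86 (1975)
9. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
10. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
11. Danzer, L., Grünbaum, B.: Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. Math. Z. **79**, 95–99 (1962)
12. Gerencsér, B., Harangi, V.: Acute sets of exponentially optimal size. Discrete Comput. Geom. **62**, 775–780 (2019)
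13. Valentine, F.A.: A Lipschitz condition preserving extension for a vector function. Am. J. Math. **67**, 83–93 (1945)
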